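# INFORMED EXPLORATION WITH AN IMPERFECT SIMULATOR: THE SHARP PENALTY FOR EVERY REGRET CURVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pretrained sequence model can serve as a simulator for online decision-making. Existing reductions turn an excess log loss $\delta$ into a per-round regret penalty of order $\sqrt\delta$, however long the horizon. We determine the best possible penalty as a function of how quickly the decision problem can be learned from scratch. If regret $\omega(n)\ge\sqrt n$ is achievable in $n$ rounds without a prior, then at horizon $T$ a simulator lets us match the Bayes-optimal policy to within a constant times

$$\Big(\frac{\delta}{T}\sum_{n\text{ dyadic},\ \delta T/2<n\le T}\frac{\omega(n)^2}{n}\Big)^{1/2}.$$

This holds for every stationary problem with bounded, observed rewards, including contextual bandits, nonparametric bandits and episodic reinforcement learning. For every such curve $\omega$, every $T\ge 8$ and every $\delta\le1$, we construct a problem on which no algorithm improves this by more than a constant factor. For $K$-armed bandits, a wrapper around posterior sampling via autoregressive generation reduces the known penalty by a factor $\sqrt{T/K}$, up to logarithms.

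## 1 INTRODUCTION

Recommendation systems face similar decision problems day after day, so they can learn from past data how to explore. *Informed Exploration via Generative Modeling* (Anonymous; hereafter IEGM) does this for news articles. It trains a sequence model $p_\theta$ on past rewards and implements Thompson sampling by generating the missing ones. With $K$ articles and $T$ users, its main result bounds the per-user regret of this algorithm, PS-AR, by

$$\sqrt{\frac{K\log K}{2T}}+\sqrt{\frac D2},\qquad D=K\{\ell(p_\theta)-\ell(p^*)\}.\tag{1}$$

Here $\ell$ is the expected log loss on one article's rewards and $p^*$ is the true distribution.

The second term in equation 1 bounds the change in an arbitrary bounded statistic when $p_\theta$ is replaced by $p^*$. It takes no account of what a deployed policy can learn about its simulator's errors. Ignoring the simulator gives regret $O(\sqrt{K/T})$, but gives up all the benefit of pretraining. We ask how close one can come to the best policy for $p^*$, and how the answer depends on the decision problem. Our contributions are the following.

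1. **Conceptual.** We identify a functional of the prior-free regret curve that governs the cost of prediction error (Section 2).
2. **Algorithm.** We give a wrapper, the *guard*, for any policy in any stationary problem. It needs only a black-box learner with a bound on expected regret (Section 3).
3. **Theory.** We improve both terms of equation 1. The first becomes the Bayes-optimal regret, with leading constant one. The second is multiplied by $\sqrt{K/T}$, up to logarithms. This is one case of a general theorem (Section 4).
4. **Optimality.** We match the general theorem with a lower bound for every admissible regret curve, and show that it fails for nonstationary rewards (Section 4).

## 2 PROBLEM FORMULATION

Throughout, $T\ge8$, and $C$ denotes absolute constants that may change between occurrences. We write $s_\pm=\max(\pm s,0)$. All functions are assumed measurable.

**Online Decision-Making Problem.** A task consists of side information $Z$ and a table of potential outcomes with columns $Y_1,\dots,Y_T$. A policy sees $Z$. In round $t$ it chooses $A_t\in\mathcal A$ and receives an observation determined by $(A_t,Y_t)$. The observation includes the reward $R_t=R(A_t,Y_t)\in[0,1]$.

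In IEGM, a column lists one user's responses to the $K$ articles. In a contextual bandit it also contains the context, and an action is a rule mapping contexts to articles. In episodic reinforcement learning, a round is an episode.

**Data Generating Process.** Tasks are drawn from $p^*$. Let $\mathcal M$ be a known class of distributions of a column. For $M\in\mathcal M$, put $\mu(a)=\mathbb E_MR(a,Y)$ and $\mu^*=\sup_a\mu(a)$. The *pseudo-regret* of a set of rounds is the sum of $\mu^*-\mu(A_t)\ge0$ over them.

**Assumption 1 (Stationary).** *Given $Z$ and a latent $M\in\mathcal M$, the columns are i.i.d. from $M$.*

**Assumption 2 (Regret curve).** *For each $n\le T$ we have a policy $\mathsf L_n$ whose expected pseudo-regret over $n$ rounds is at most $\omega(n)$ under every $M\in\mathcal M$. The curve $\omega$ is admissible: $\omega(n)$ is nondecreasing, $\omega(n)/n$ is nonincreasing, and $\sqrt n\le\omega(n)\le n$.*

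Write $\gamma=\omega(T)/T$. Assumption 1 includes the mixture models that are IEGM's running example. We also cover its weaker assumption of finite exchangeability.

**Regret.** A *benchmark* is a possibly randomized statistic $b\in[0,1]$ of the table with $\mathbb E_M(b-\mu^*)^2\le(200\gamma)^2$ for all $M\in\mathcal M$. One always exists (Lemma 1). For $K$-armed bandits we take $b$ to be the largest row average, as IEGM does. Define

$$r(\pi)=b-\frac1T\sum_{t=1}^TR_t,\qquad\Delta(\pi;p)=\mathbb E_p\,r(\pi).$$

The difference between the regrets of two policies does not depend on $b$.

**Sequence Model.** The simulator $p_\theta$ is an arbitrary distribution of the table given $Z$. It need not be stationary or exchangeable. We give $Z$ its true marginal and set

$$D=\mathrm{KL}(p^*\|p_\theta),\qquad H^2=\int\big(\sqrt{dp^*}-\sqrt{dp_\theta}\big)^2\le\min(D,2).$$

Thus $D$ is the excess log loss on a whole table, in agreement with equation 1.

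**The Penalty.** For $\delta\in(0,1]$, let $J$ be the set of integers $j\ge0$ with $\delta T/2<2^j\le T$. Define

$$\Phi=\Phi(\delta)=\Big(\frac\delta T\sum_{j\in J}\frac{\omega(2^j)^2}{2^j}\Big)^{1/2},\qquad B=\Phi/\delta.\tag{2}$$

Since $\omega(n)\le n$, we always have $\Phi\le\sqrt{2\delta}$.

## 3 GUARDED DECISION-MAKING WITH A SIMULATOR

### 3.1 Key Insights: Concave Functions of Regret Transfer Cheaply

For $\lambda>0$ and $s>-\lambda$, let $\psi_\lambda(s)=\lambda s/(\lambda+s)$.

**(1) A small amount of concavity removes the square root.** The expectation of $\psi_\lambda(f)$ under one distribution exceeds that of $f$ under the other by at most $\lambda H^2$ (Lemma 5).

**(2) Online learning can supply the concavity.** Suppose we interrupt a policy when its estimated regret exceeds a tolerance, drawn uniformly from an interval of length $B$. A regret $r\le B$ is then cut with probability of order $r/B$, which saves an amount of order $r^2/B$. The price is the regret spent on estimating $\mu^*$ to within the tolerance. Averaging this price over tolerances produces the sum in equation 2.

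### 3.2 Our Algorithm

**Phase 1: Choosing a Policy.** Any policy $\pi$ may be used, PS-AR included. To choose among several, we score each by its *saturated simulator regret*

$$\widetilde\Delta(\pi;p_\theta)=\mathbb E_{p_\theta}\,\psi_{36B}(\tilde r),\qquad\tilde r=\max\{r(\pi),-9B\}.\tag{3}$$

**Phase 2: Guarded Deployment.** We deploy $\pi$ through Algorithm 1. A *block* is a fresh $n$-round run of $\mathsf L_n$. The policy $\pi$ is paused during blocks and does not see their observations.

**Algorithm 1** The guard $G(\pi)$

1. Draw $y\sim\mathrm{Uniform}(0,B)$ and set $x=256\gamma+y$. If $x>1$, run $\pi$ for all $T$ rounds and stop.
2. Let $n$ be the least positive integer with $\omega(n)/n\le x/256$. Note that $n\le T$. Run five blocks.
3. Let $m$ be a median of the average rewards of the completed blocks. Let $s$ be the number of rounds given to $\pi$ so far, and $S(s)$ their total reward.
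4. If $sm-S(s)\le xT$, give $\pi$ one more round. Otherwise run one more block. Return to step 3.

The algorithm stops after $T$ rounds in total, even in the middle of a block.

## 4 REGRET BOUND

We begin with IEGM's setting: $K\ge2$ independently drawn articles, each with an exchangeable row of rewards. Let $\bar p_\theta$ be the model that generates a row from $p_\theta$ and shuffles it uniformly. If $p_\theta$ is exchangeable, then $\bar p_\theta=p_\theta$. Put $\Lambda=\log(e\min\{T,1/\delta\})$.

**Proposition 1.** *Let $\delta\in(0,1]$ satisfy $\delta\ge\min(1,D)$, and suppose rows are conditionally i.i.d. Let $\pi_{\rm PS}$ be PS-AR applied with $\bar p_\theta$. Let $\hat\pi$ minimize equation 3 over all policies, to within $\Phi$. With $\omega(n)=\min\{n,49\sqrt{Kn}\}$,*

$$\Delta(G(\pi_{\rm PS});p^*)\le\underbrace{\Delta(\pi_{\rm PS};\bar p_\theta)}_{\le\sqrt{K\log K/(2T)}}+\ C\sqrt{\frac{K\Lambda}T}\,\sqrt\delta,$$

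$$\Delta(G(\hat\pi);p^*)\le\underbrace{\inf_\pi\Delta(\pi;p^*)}_{\text{Bayes-optimal regret}}+\ C\sqrt{\frac{K\Lambda}T}\,\sqrt\delta.$$

*If rows are only exchangeable, both bounds hold with $\Lambda\log(KT)$ in place of $\Lambda$, using the curve in Theorem 1(ii).*

Proposition 1 follows from our main theorem. It replaces IEGM's comparison of simulated and deployed regret.

**Theorem 1.** *Suppose that either*

*(i) Assumptions 1 and 2 hold; or*

*(ii) the problem is a $K$-armed bandit whose columns are exchangeable given $Z$, the learner $\mathsf L_n$ is the UCB rule of Appendix A.3, and $\omega(n)=\min\{n,16\sqrt{2Kn\log(KT)}\}$.*

*Then for every simulator $p_\theta$, policy $\pi$ and $\delta\in(0,1]$,*

$$\Delta(G(\pi);p^*)-\mathcal E\ \le\ \widetilde\Delta(\pi;p_\theta)\ \le\ \Delta(\pi;p^*)+\mathcal E,\qquad\mathcal E=C\,\Phi(\delta)\Big(1+\frac{H^2}\delta\Big).\tag{4}$$

**Competing with Any Class of Policies.** Let $\delta\ge\min(1,D)$, so that $H^2\le2\delta$. Suppose $\hat\pi$ minimizes equation 3 over a class $\Pi$, to within $\Phi$. Apply the left side of equation 4 to $\hat\pi$ and the right side to each $\pi\in\Pi$. This gives

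$$\Delta(G(\hat\pi);p^*)\le\inf_{\pi\in\Pi}\Delta(\pi;p^*)+C\,\Phi(\delta).\tag{5}$$

When $\Pi$ contains all policies, the minimization can be done separately for each $Z$, so it uses only $p_\theta(\cdot\mid Z)$.

**The Penalty Is Optimal for Every Curve.** No smaller function of $(\omega,T,\delta)$ can replace $\Phi$ in equation 5, beyond a constant factor.

**Theorem 2.** *Fix $T\ge8$, an admissible $\omega$, and $\delta\in(0,1]$. There are a problem satisfying Assumption 2 and a simulator $p_\theta$ with the following property. For every policy $\pi'$, some $p^*$ satisfying Assumption 1 has $D\le\delta$ and*

$$\Delta(\pi';p^*)\ge\inf_\pi\Delta(\pi;p^*)+\Phi(\delta)/1700.$$

**Stationarity Cannot Simply Be Dropped.** With arbitrary nonstationary rewards, the gap to the Bayes-optimal policy can be $\sqrt\delta/8$ for every algorithm, even with two arms (Appendix B.2).

## 5 RELATED WORK

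**Thompson Sampling with Sequence Models.** The closest results are those of IEGM, Cai et al. (2024) and Zhang et al. (2025). The last paper treats contextual bandits, replaces $\log K$ in equation 1 by a conditional entropy, and has penalty $\sqrt{2D}$. It also allows nonstationary rewards and policy classes that omit the optimal rule, which our improvement does not cover. Mukherjee et al. (2026) bound the penalty through an on-policy mismatch of the completion model. Valdettaro et al. (2027) analyze truncated generation from a correct model. These analyses start from Thompson sampling's regret rather than the Bayes-optimal regret.

**Misspecified Priors.** Liu and Li (2016) show how a poor prior slows Thompson sampling. Simchowitz et al. (2021) bound its per-round sensitivity by $2T$ times the total variation distance between priors. Rimon et al. (2022) do compare with the Bayes-optimal policy. Their per-round gap is proportional to total variation and does not decrease with $T$.

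**Combining Learners.** Lattimore (2015) characterizes the trade-off between regret to a favored arm and regret to the other arms. The guard with a fixed tolerance makes the same kind of trade-off. Pausing base algorithms and comparing their rewards is also the approach of Cutkosky et al. (2020).

**Borrowed Tools.** Random thresholds are familiar from online algorithms (Karlin et al., 1994). Median boosting and additive secret sharing are standard. Lemma 5 is the variational bound for Hellinger distance (see Nguyen et al., 2010). The thinning of scales in Appendix B.1 follows the usual discretization of quasi-concave functions in interpolation theory.

## 6 EXAMPLES

Table 1 evaluates equation 2, with each curve capped at $n$. It uses $|J|\le C\Lambda$.

| Problem | Curve $\omega(n)$ | $\Phi(\delta)$ is at most of order |
|---|---|---|
| $K$ arms (Audibert and Bubeck, 2009) | $49\sqrt{Kn}$ | $\sqrt{\delta\Lambda K/T}$ |
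| Contextual, $K$ actions, optimal rule among $N\ge2$ known rules (Auer et al., 2002) | $C\sqrt{Kn\log N}$ | $\sqrt{\delta\Lambda K\log N/T}$ |
| Any problem with a square-root bound, such as linear bandits or episodic tabular MDPs | $\sqrt{dn}$ | $\sqrt{\delta\Lambda d/T}$ |
| Slower rates, such as Lipschitz bandits (fixed $c\ge1$, $\frac12<\alpha<1$) | $cn^\alpha$ | $\sqrt\delta\,T^{\alpha-1}$ |
| No learning possible | $n$ | $\sqrt\delta$ |

Table 1: The penalty for several regret curves.

The penalty of equation 1 is therefore the right one for problems in which nothing can be learned online. For $\alpha>1/2$, the optimal penalty is $\sqrt\delta$ times the prior-free per-round regret. At $\alpha=1/2$ all scales contribute equally. Theorem 2 with $\omega(n)=\sqrt n$ shows that the factor $\sqrt\Lambda$ is then necessary in general.

## 7 DISCUSSION

The worst-case cost of offline prediction error is determined, up to constants, by the prior-free regret curve between horizons $\delta T/2$ and $T$. Any better prior-free bound in that range gives a better guarantee for pretrained policies.

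**Limitations.** Our guarantees concern guarded policies, not unmodified PS-AR. The best rate requires an upper bound on $D$, although equation 4 holds for any choice of $\delta$. The guard is cheap, but optimizing over all policies or conditioning a shuffled model may not be. Theorem 2 gives one hard problem per curve. It does not show that every row of Table 1 is tight for the class named there. The constants are large, and we report no experiments.

## REFERENCES

Anonymous. Informed exploration via generative modeling. Manuscript under review.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

T. Cai, H. Namkoong, D. Russo, and K. Zhang. Active exploration via autoregressive generation of missing data. arXiv:2405.19466, 2024.

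A. Cutkosky, A. Das, and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

A. Karlin, M. Manasse, L. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

C.-Y. Liu and L. Li. On the prior sensitivity of Thompson sampling. *ALT*, 2016.

S. Mukherjee, A.-D. Pham, R. Pibernik, and Y. Xu. In-context learning for data-driven censored inventory control. arXiv:2605.14840, 2026.

X. Nguyen, M. Wainwright, and M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.

Z. Rimon, A. Tamar, and G. Adler. Meta reinforcement learning with finite training tasks: a density estimation approach. *NeurIPS*, 2022.

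M. Simchowitz et al. Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*, 2021.

F. Valdettaro et al. Implicit Thompson sampling via imagined rewards. arXiv:2612.44909, 2027.

K. Zhang, T. Cai, H. Namkoong, and D. Russo. Contextual Thompson sampling via generation of missing data. *NeurIPS*, 2025.

## A PROOFS OF THE UPPER BOUNDS

### A.1 Preliminaries

**Lemma 1.** *Under Assumption 2, fix $M$ and let $m_k$ be a median of the average rewards of $k$ independent blocks of length $n$. With $g=\omega(n)/n$, for every $w>0$,*

$$\mathbb P(|m_k-\mu^*|>w)\le(8g/w)^{k/2}.$$

*In particular, a benchmark exists.*

*Proof.* The total reward of a block equals $n\mu^*$, minus its pseudo-regret, plus a martingale term of variance at most $n/4$. The block average therefore has expected distance at most $g+1/(2\sqrt n)\le2g$ from $\mu^*$. By Markov's inequality it misses by more than $w$ with probability $p\le2g/w$. If the median misses by more than $w$, so do at least $k/2$ blocks. This has probability at most $2^kp^{k/2}$.

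For a benchmark, run five blocks of length $\lfloor T/5\rfloor$ on disjoint columns and let $b=m_5$. Here $g\le10\gamma$. Integrating the tail gives $\mathbb E(b-\mu^*)^2\le5(8g)^2\le(200\gamma)^2$. ∎

For $x\le1$ let $\kappa(x)=\omega(n)$, where $n$ is the block length in Algorithm 1. For $x>1$ let $\kappa(x)=0$.

**Lemma 2.** *We have $\gamma^2/B\le2\Phi$ and $\mathbb E\,\kappa(x)/T\le513\,\Phi$.*

*Proof.* Write $\Sigma=\sum_{j\in J}\omega(2^j)^2/2^j$, so that $\Sigma/(TB)=\Phi$. The largest $j\in J$ has $2^j>T/2$ and $\omega(2^j)\ge\gamma2^j$. Hence $\Sigma\ge\gamma^2T/2$, which is the first claim.

If $x\le1$ then $n\ge2$, since $\omega(1)=1$. Choose $j\ge0$ with $2^j<n\le2^{j+1}$. Minimality of $n$ gives $x<256\,\omega(2^j)/2^j$, and admissibility gives $\kappa(x)\le2\omega(2^j)$. The density of $x$ is $1/B$, so the values of $x$ with $j\in J$ contribute at most $512\Sigma/(TB)=512\Phi$.

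If $j\notin J$, then $2^j\le\delta T/2$. In that case $i=\min J$ satisfies $n\le2^i\le\delta T$. Keeping only term $i$ in equation 2 gives $\kappa(x)/T\le\omega(2^i)/T\le\Phi$. ∎

### A.2 The Guard at a Fixed Tolerance

Fix $\pi$ and write $r=r(\pi)$. Unmarked expectations are under $p^*$.

**Lemma 3.** *In either case of Theorem 1, there are random variables $\rho,\Upsilon\ge0$, independent of $y$, with $\mathbb E(r-\rho)^2+\mathbb E\Upsilon^2\le C\gamma^2$ and*

$$\Delta(G(\pi);p^*)-\Delta(\pi;p^*)\le\mathbb E\Big[\big(\tfrac54y+\Upsilon-\rho\big)\mathbf 1\{y<\tfrac43\rho\}\Big]+C\Phi.\tag{6}$$

*Proof in case (i).* Given $(Z,M)$, supply $\pi$ with its own table and supply the blocks with an independent infinite sequence of columns. Every round uses a fresh column, so the guard has the correct law. The rounds it gives to $\pi$ form a prefix of a full $T$-round run of $\pi$. That run does not depend on $y$.

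Let $Tv$ be the pseudo-regret of the full run and $Tv'$ that of the guard. The left side of equation 6 equals $\mathbb E(v'-v)$. For the full run, put

$$\Xi=\frac1T\max_{s\le T}\Big|\sum_{t\le s}\big(R_t-\mu(A_t)\big)\Big|,\qquad\rho=v+\Xi,\qquad\Upsilon=321\gamma+2\Xi.$$

Doob's inequality gives $\mathbb E\Xi^2\le1/T\le\gamma^2$. Also $|r-\rho|\le|b-\mu^*|+2\Xi$. These two facts give the moment bounds. Moreover,

$$s\mu^*-S(s)\le\rho T\quad\text{for all }s\le T.\tag{7}$$

Let $\mathbb E'$ and $\mathbb P'$ condition on $Z$, $M$, $y$ and the full run.

*A bound for every $y$.* Suppose $x\le1$ and let $W=\sup_{k\ge5}|m_k-\mu^*|$. For $w\ge x/8$, Lemma 1 gives

$$\mathbb P'(W>w)\le\sum_{k\ge5}\Big(\frac x{32w}\Big)^{k/2}\le\Big(\frac x{32w}\Big)^2.$$

Hence $\mathbb E'W\le x/8+x/128$.

If $\pi$ receives $s\ge1$ rounds, the last was granted because $(s-1)m_k-S(s-1)\le xT$ for some $k\ge5$. So $s\mu^*-S(s)\le(x+W)T+1$, and these rounds have pseudo-regret at most $(x+W+\Xi)T+1$.

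Only the first $\lceil T/n\rceil\le2T/n$ blocks can be used. Their expected total pseudo-regret is at most $xT/128$. Therefore $\mathbb E'v'\le\frac54x+\Xi+\gamma$. This also holds for $x>1$, since $v'\le1$. Substituting $x=256\gamma+y$ gives

$$\mathbb E'(v'-v)\le\tfrac54y+\Upsilon-\rho.\tag{8}$$

*A bound for $y\ge4\rho/3$.* Now $\rho\le3x/4$. Suppose $x\le1$. By equation 7, the test in step 4 is passed whenever $m\le\mu^*+x/4$. So for $k\ge5$, block $k+1$ is started only if $m_k>\mu^*+x/4$. This event is independent of block $k+1$, and by Lemma 1 it has probability at most $8^{-k/2}$.

The blocks thus have expected pseudo-regret at most $6\omega(n)$. The rounds given to $\pi$ have pseudo-regret at most $Tv$. Hence

$$\mathbb E'(v'-v)\le6\kappa(x)/T,\tag{9}$$

which is also true when $x>1$.

Use equation 8 when $y<4\rho/3$ and equation 9 otherwise, and apply Lemma 2. ∎

### A.3 Finitely Exchangeable Rewards

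Put $\iota=2\log(KT)$. In case (ii), $\mathsf L_n$ plays the arm that maximizes its sample mean plus $3\sqrt{\iota/N}$. The mean and the count $N$ refer to that arm's pulls in the current block, and unplayed arms have infinite index.

*Proof of Lemma 3 in case (ii).* Condition on $Z$ and on the multiset of columns. Their order is then uniformly random. Let $\mu(a)$ be the average of row $a$, so that $b=\mu^*$.

Let $\pi$ read columns from the left and let the blocks read them from the right. Each new column is uniform among those unread, and only $T$ are read, so the guard has the correct law. For the analysis, extend each reader to a full pass over the table.

*Concentration.* Fix $y$ with $x\le1$. We claim that each pass satisfies, with probability at least $1-1/(2T)$,

$$\Big|\sum_{t\in E}\big(R_t-\mu(A_t)\big)\Big|\le3\sqrt{|E|\iota}\tag{10}$$

whenever $E$ is an interval, or the set of pulls of one arm within an interval.

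Split each summand into a martingale difference and a drift. The drift is the average of the $T-t+1$ unread entries of row $A_t$, minus $\mu(A_t)$. For a fixed row and time, it exceeds $\sqrt{\iota/(T-t+1)}$ in absolute value with probability at most $2e^{-2\iota}$, by the inequality of Hoeffding (1963) for sampling without replacement. These thresholds sum to at most $2\sqrt{|E|\iota}$ over any set $E$.

Next fix a starting time, a count $N$, and either one arm or all arms. By the Azuma–Hoeffding inequality, the probability that $N$ such rounds occur and their martingale differences sum to more than $\sqrt{N\iota}$ in absolute value is at most $2e^{-2\iota}$. A union bound gives total failure probability at most $6KT^2e^{-2\iota}\le1/(2T)$.

*Consequences.* Under equation 10, a pull of an arm with $N\ge1$ earlier pulls in its block has gap at most $6\sqrt{\iota/N}$. A block therefore has pseudo-regret at most $\min(K,n)+12\sqrt{Kn\iota}\le13\sqrt{Kn\iota}$. Its total reward is within $\omega(n)$ of $\mu^*$ times its length, even if it is cut short. In particular, every median is within $x/256$ of $\mu^*$.

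For the pass of $\pi$, equation 10 gives

$$S(T)-S(T-k)-k\mu^*\le\omega(k)\qquad(1\le k\le T).\tag{11}$$

Define $\rho=\max_{0\le s\le T}(s\mu^*-S(s))/T\in[0,1]$ and $\Upsilon=321\gamma+\rho-r$. We always have $0\le\rho-r\le1$, and equation 11 implies $\rho-r\le\gamma$. The pass of $\pi$ does not depend on $y$, so $\mathbb E(\rho-r)^2\le\gamma^2+1/T\le2\gamma^2$. This gives the moment bounds.

*The two bounds.* Let $r'$ be the realized regret of the guard, and suppose equation 10 holds for both passes. The argument for equation 8, applied to realized rewards, gives

$$r'\le x+\tfrac x{256}+\tfrac1T+\tfrac x{128}\le\tfrac54x+\gamma.$$

Hence $r'-r\le\frac54y+\Upsilon-\rho$.

If $y\ge4\rho/3$, no sixth block is started, so the blocks occupy $k\le5n$ rounds. By equation 11, $T(r'-r)\le5\omega(n)+\omega(k)\le10\kappa(x)$.

For $x>1$ both inequalities hold surely, because $r'=r\le1$. The event that $x\le1$ and equation 10 fails has probability at most $1/(BT)$. On it, either inequality fails by at most $2$. This adds at most $2\gamma^2/B$ to the expectation, and Lemma 2 gives equation 6. ∎

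### A.4 Averaging over the Tolerance

**Lemma 4.** *In either case of Theorem 1, $\mathbb Er_-^2\le C\gamma^2$ and*

$$\Delta(G(\pi);p^*)\le\mathbb E\,\psi_{18B}(\tilde r)+C\Phi.$$

*Proof.* Since $\rho\ge0$, we have $r_-\le|r-\rho|$. This proves the first claim.

Let $z=\min(4\rho/3,B)$. Integrate equation 6 over $y$, then use $\Upsilon z\le z^2/16+4\Upsilon^2$ and Lemma 2:

$$\Delta(G(\pi);p^*)\le\mathbb Er-\frac1B\,\mathbb E\big[\rho z-\tfrac{11}{16}z^2\big]+C\Phi.$$

Put $\phi_\lambda(s)=s-\psi_\lambda(s)=s^2/(\lambda+s)$. We claim that $(\rho z-\frac{11}{16}z^2)/B\ge\phi_{9B}(\rho)$.

- If $\rho\le3B/4$, the left side equals $\rho^2/(9B)$, which suffices.
- If $\rho>3B/4$, it equals $\rho-\frac{11}{16}B$, while $\psi_{9B}(\rho)\ge\frac9{13}B\ge\frac{11}{16}B$.

The function $\phi_\lambda$ is increasing on $[0,\infty)$. By Cauchy–Schwarz, $\phi_{2\lambda}(s+t)\le\phi_\lambda(s)+\phi_\lambda(t)$ for $s,t\ge0$. Since $r_+\le\rho+|r-\rho|$,

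$$\phi_{18B}(r_+)\le\phi_{9B}(\rho)+\frac{(r-\rho)^2}{9B}.$$

It follows that $\Delta(G(\pi);p^*)\le\mathbb E[r-\phi_{18B}(r_+)]+C\Phi$. Finally,

$$r-\phi_{18B}(r_+)\le\psi_{18B}(\tilde r)+\frac{r_-^2}{9B}.$$

This is an equality for $r\ge0$. For $r<0$ it follows from $r\le\tilde r<0$ and $18B+\tilde r\ge9B$. The last term has expectation at most $C\Phi$. ∎

### A.5 Proof of Theorem 1

**Lemma 5.** *Let $P,Q$ have squared Hellinger distance $H^2$, and let $f$ be bounded with $\inf f>-\lambda$. Then $\mathbb E_P\psi_\lambda(f)\le\mathbb E_Qf+\lambda H^2$.*

*Proof.* Let $p,q$ be densities with respect to a common measure and put $s=1+f/\lambda>0$. Pointwise,

$$p\,\psi_\lambda(f)-qf=\lambda(p+q-p/s-qs)\le\lambda(\sqrt p-\sqrt q)^2.\qquad∎$$

The variable $\tilde r$ is a function of the task and of independent random seeds. Adjoining the seeds does not change $H^2$.

We have $\psi_{18B}(\tilde r)=\psi_{36B}(\psi_{36B}(\tilde r))$ and $\psi_{36B}(\tilde r)\ge-12B$. Lemma 4, followed by Lemma 5 with $f=\psi_{36B}(\tilde r)$, gives

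$$\Delta(G(\pi);p^*)\le\widetilde\Delta(\pi;p_\theta)+36BH^2+C\Phi.$$

For the other inequality, note that

$$\tilde r=r+(r_--9B)_+\le r+r_-^2/(36B).\tag{12}$$

Apply Lemma 5 with $f=\tilde r$ and the two distributions exchanged:

$$\widetilde\Delta(\pi;p_\theta)\le\mathbb E_{p^*}\tilde r+36BH^2\le\Delta(\pi;p^*)+C\Phi+36BH^2.$$

Since $B=\Phi/\delta$, these two displays prove equation 4. ∎

### A.6 Proof of Proposition 1

The MOSS policy has expected pseudo-regret at most $49\sqrt{Kn}$ on every $K$-armed bandit with i.i.d. rewards in $[0,1]$ (Audibert and Bubeck, 2009). The largest row average is a benchmark, since its mean squared error is at most $\min\{1,K/(4T)\}\le\gamma^2$. So conditionally i.i.d. rows fall under case (i). Independent exchangeable rows have exchangeable columns and fall under case (ii). In both cases, $|J|\le C\Lambda$ gives the stated size of $\Phi$. The bound for $\hat\pi$ is then equation 5.

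Shuffling rows leaves $p^*$ unchanged, so data processing gives $\mathrm{KL}(p^*\|\bar p_\theta)\le D$. Theorem 1 with simulator $\bar p_\theta$, together with $\psi_\lambda(s)\le s$ and equation 12, gives

$$\Delta(G(\pi_{\rm PS});p^*)\le\Delta(\pi_{\rm PS};\bar p_\theta)+\frac{\mathbb E_{\bar p_\theta}r_-^2}{36B}+C\Phi.$$

With $\mu(a)$ the row averages, $Tr_-\le|\sum_t(R_t-\mu(A_t))|$. Since $\bar p_\theta$ is exchangeable, we can split this sum as in Appendix A.3. The martingale part has $L^2$ norm at most $\sqrt T/2$. The drift at time $t$ is bounded by the largest of $K$ sampling errors, each of variance at most $1/(4(T-t+1))$. The drifts therefore sum to at most $\sqrt{KT}$ in $L^2$ norm. Hence $\mathbb E_{\bar p_\theta}r_-^2\le\min\{1,3K/T\}\le3\gamma^2$, and Lemma 2 bounds the middle term by $C\Phi$.

Under $\bar p_\theta$, the policy $\pi_{\rm PS}$ is exact Thompson sampling for the best row. Its regret is at most $\sqrt{K\log K/(2T)}$ by Theorem 1 of Zhang et al. (2025), applied without contexts. ∎

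## B PROOFS OF THE LOWER BOUNDS

### B.1 Proof of Theorem 2

We build several independent components, at different time scales. In each, the simulator is exactly indifferent between exploring and not exploring.

**Step 1: Thinning the scales.** Put $\beta_j=\omega(2^j)2^{-j/2}$ and

$$J'=\{j\in J:\ \beta_j\ge\beta_k2^{-|j-k|/4}\text{ for all }k\in J\},\qquad\sigma^2=\sum_{j\in J'}\beta_j^2.$$

For $i\in J$, let $j$ maximize $\beta_k2^{-|i-k|/4}$ over $k\in J$. The triangle inequality shows that $j\in J'$, and by construction $\beta_i\le\beta_j2^{-|i-j|/4}$. Since $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$, we obtain

$$\Phi^2\le6\delta\sigma^2/T.\tag{13}$$

For $j\in J'$, let $g_j=\omega(2^j)/(21\cdot2^j)$. If $j<k$ both lie in $J'$, then

$$\omega(2^k)\ge2^{(k-j)/4}\omega(2^j),\qquad g_k\le2^{-(k-j)/4}g_j.$$

Because $\sum_{l\ge0}2^{-l/4}<7$, the following sums over $J'$ satisfy, for all $n\le T$,

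$$\sum_jg_j\le\frac13,\qquad\sum_{2^j\le n}2^jg_j\le\frac{\omega(n)}3,\qquad\sum_{2^j>n}ng_j\le\frac{\omega(n)}3.\tag{14}$$

**Step 2: The problem.** Component $j\in J'$ has $N_j=\lceil2^j/8\rceil$ *shares* in $\mathbb R/\mathbb Z$. Note that $N_j\le\min(2^j,T/4)$. The sum of the shares is the component's *secret* $s_j$. Every column of the table is the same list of all shares, so $\mathcal M$ consists of point masses.

An action makes one of two moves in each component:

- Request one share. The share is revealed and the payoff is $0$.
- Guess a nonzero $w\in\mathbb R/\mathbb Z$. The payoff is $1+\mathbf 1\{w=s_j\}$.

All payoffs are observed. The reward is their sum with weights $g_j$, which lies in $[0,1]$ by equation 14.

In components with $2^j\le n$, let $\mathsf L_n$ request every share and then play optimally. In the others, let it guess arbitrarily. By equation 14, its pseudo-regret is at most

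$$2\sum_{2^j\le n}2^jg_j+\sum_{2^j>n}ng_j\le\omega(n).$$

So Assumption 2 holds.

**Step 3: The simulator.** For a vector of probabilities $q$, define $p_q$ as follows. Components are independent. The secret $s_j$ is uniform with probability $q_j$ and zero otherwise. The shares are uniform subject to their sum. Let $p_\theta=p_q$ with

$$q_j=\frac{N_j}{T-N_j}\in\Big[\frac{2^j}{8T},\frac13\Big].$$

We claim that under $p_q$ no policy has expected total reward above $V_0=T\sum_jg_j$.

Fix $j$, and condition on the other components and on the policy's randomness. Consider the run in which every guess in component $j$ is declared wrong, stopped when the last unseen share is requested and before it is revealed. The shares seen in this run are uniform and independent of $s_j$, so the whole run is independent of $s_j$. Its guesses are nonzero, and $s_j$ has no atom other than zero. Almost surely, then, those guesses are wrong and the run agrees with the real one.

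Hence the event that all shares are requested is independent of $s_j$. Off this event, the total payoff of component $j$ is at most $T$. On it, the expected payoff is at most $(T-N_j)(1+q_j)=T$. This proves the claim.

**Step 4: Perturbing the simulator.** Put

$$u_j=\frac{\beta_j}{12\sigma}\sqrt{\frac{\delta2^j}T}.$$

Since $\delta<2^{j+1}/T$ and $\beta_j\le\sigma$, we have $u_j\le2^j/(8T)\le q_j$. For $e\in\{\pm1\}^{J'}$, let $p^e$ be the distribution of Step 3 with probabilities $q_j+e_ju_j$. Bounding KL divergence by chi-squared divergence in each component gives

$$\mathrm{KL}(p^e\|p_q)\le\sum_j\frac{u_j^2}{q_j(1-q_j)}\le\sum_j\frac{12Tu_j^2}{2^j}=\frac\delta{12}.$$

The average of $p^e$ over uniform $e$ is $p_q$. So any fixed policy $\pi'$ has expected total reward at most $V_0$ on average over $e$.

A policy that knows $e$ can decode the components with $e_j=1$ and guess in the others. Its expected total reward under $p^e$ is $V_0+\sum_{j:e_j=1}g_ju_j(T-N_j)$. Therefore some $e$ satisfies

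$$\Delta(\pi';p^e)-\inf_\pi\Delta(\pi;p^e)\ \ge\ \frac38\sum_jg_ju_j\ =\ \frac\sigma{672}\sqrt{\frac\delta T}\ \ge\ \frac\Phi{1700},$$

where the last step uses equation 13. ∎

### B.2 A Nonstationary Example

Take two arms and a hidden $U\in\{1,2\}$. Independently of $U$, draw two independent uniform strings $w^1,w^2\in\{1,2\}^{T-1}$. In round 1, the reward of arm $i$ encodes $w^i$ through a fixed injection into $[0,1]$. In round $t\ge2$, arm $w^U_{t-1}$ pays $1$ and the other arm pays $0$.

Under $p_\theta$, $U$ is uniform. Under the two candidates for $p^*$, $\mathbb P(U=1)=(1\pm\sqrt\delta)/2$. Both candidates have $D\le\delta$.

A policy that opens with arm $U$ earns at most $1$ per later round, and it attains this by following the string it saw. A policy that opens with the other arm earns $1/2$ per later round in expectation. The Bayes-optimal policy opens correctly with probability $(1+\sqrt\delta)/2$. Any fixed policy does so with probability at most $1/2$ under one of the two candidates. Its gap there is at least $\frac{\sqrt\delta}4\cdot\frac{T-1}T\ge\sqrt\delta/8$. ∎
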